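# Sharp Asymptotic Delay Bounds for Max Pooling with One Anomalous Object per Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

The MONAD detector of Doshi and Yilmaz scores every object in a video frame, keeps the largest score, and accumulates it over time. We determine how much detection delay can be saved by doing otherwise. In our model, frames and objects are independent, the nominal score distribution is known, objects are not tracked, and one object per anomalous frame has a score with a monotone likelihood ratio. If a frame carries $I$ nats of Kullback–Leibler information, the optimal delay at false alarm period $\gamma\to\infty$ is $(\log\gamma)/I$ to first order.

We prove that, for every number of objects, the $r$ largest scores retain at least $2rI^2$ nats when $I\le 1/(4r)$, and at least $I-1/(8r)$ nats otherwise. Explicit examples show that this bound is tight up to a factor $1+\min\{4\sqrt I,2/\sqrt r\}$. We also find the exact worst-case first-order delay of MONAD with exponential nominal scores and a tuned baseline. In the worst case over all numbers of objects and all anomalies with $I\ge x$, no max-pooling detector improves on this delay by more than a factor of 20. The best possible factor tends to $2\pi^2/3$ as $x\to0$ and to 1 as $x\to\infty$.

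**Keywords:** video surveillance; anomaly detection; max pooling; quickest detection; order statistics; lower bounds

## 1. Introduction

A surveillance frame may show many people and vehicles, of which only one behaves abnormally. An online detector has to turn their individual scores into one piece of evidence per frame. The MONAD algorithm of Doshi and Yilmaz [1] does this by max pooling. If $d_t^i$ is the $k$ nearest neighbor ($k$NN) distance of object $i$ in frame $t$, it computes

$$\delta_t=(\max_i d_t^i)^m-d_\alpha^m,\qquad s_t=\max\{s_{t-1}+\delta_t,0\},\quad s_0=0,$$

and raises an alarm when $s_t>h$. Here $m$ is the feature dimension and $d_\alpha$ is a nominal percentile.

The analysis in [1] concerns false alarms. It does not say how quickly MONAD detects an anomaly, or how much faster another detector could be at the same false alarm rate. Since the maximum discards all objects but one, its cost might be expected to grow with the size of the crowd.

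We show that the cost is bounded in terms of the information $I$ in one frame, whatever the crowd size. Our results assume independent frames, independent and untracked objects, a known nominal score distribution, and one anomalous object whose score has a monotone likelihood ratio. Delays are compared to first order as the false alarm period grows. Our contributions are the following.

- We obtain the exact worst-case delay of MONAD with exponential nominal scores, together with the baseline that attains it (Theorem 1).
- We prove that the $r$ largest scores lose at most $1/(8r)$ nats per frame, and retain at least $2rI^2$ nats when $I\le 1/(4r)$. These inequalities are nonasymptotic (Theorem 2).
- We construct anomalies that give a lower bound on the delay of every detector based on the $r$ largest scores. It matches Theorem 2 as $I\to0$ or $r\to\infty$ (Theorem 3).

Together, these results show that tuned MONAD is worst-case optimal among max-pooling detectors up to an absolute constant. For weak anomalies, a larger gain requires giving up the maximum.

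Section 2 reviews earlier work. Section 3 gives the model and the theorems, Section 4 compares detectors, and Section 5 concludes. All proofs are in the appendices.

## 2. Related Work

Max pooling is common in visual anomaly detection, and it is kept in the follow-up [2] to MONAD. Recent assessments of it differ. Li et al. [3] argue that it preserves a sparse signal regardless of the size of the background, while Chae et al. [4] argue that it discards most of the information in an anomaly map. For a single stream, Kurt, Yilmaz and Wang [5] accumulate the logarithm of a nearest neighbor p-value and bound the resulting false alarm rate.

The closest work in sequential analysis is by Rovatsos, Moustakides and Veeravalli [6]. They study an anomaly that moves among sensors. For identical sensors with known distributions, they prove that a CUSUM test based on the average likelihood ratio is exactly optimal. Their randomized model with one anomalous sensor is our frame model, and their detector is our benchmark. We bound the loss relative to that benchmark when only the largest observations are kept. Sums and top-$r$ sums of local CUSUM statistics [7, 8] address a different problem, in which the affected streams keep their identities.

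In fixed-sample testing, Donoho and Jin [9] showed that the max test attains the Gaussian detection boundary only for very sparse signals. Li and Fithian [10] extended its optimality to the whole sparse regime when the signal strengths have sufficiently heavy, regular tails. Those results locate asymptotic boundaries as the number of coordinates grows. Ours holds for every number of coordinates and every nonincreasing p-value density, with one non-null coordinate. Di Tillio, Ottaviani and Sørensen [11] compare the informativeness of order statistics in auctions and voting. We know of no earlier inequality of the form given in Theorem 2.

Several tools below are classical. They are Lorden's delay bound [12], Khinchine's representation of monotone densities [13], Rényi's representation of exponential order statistics [14], the total time on test statistic [15], and the Donsker–Varadhan formula [16]. Mixing Shiryaev–Roberts statistics to handle an unknown alternative is also standard; see [17].

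## 3. Proposed Analysis

### 3.1. Motivation

MONAD makes two choices after scoring the objects. It keeps only the largest score, and it accumulates a particular function of that score. To separate their effects, we compare MONAD with the best detector that sees the $r$ largest scores of each frame, and with the best detector that sees all scores.

### 3.2. Frame Model

Each frame contains $J$ objects. The nominal score distribution is continuous and known, so we replace each score by its p-value $U^i\in(0,1)$. Large scores correspond to small p-values. Frames are independent and have one of two laws.

- **Nominal law $P$.** The variables $U^1,\dots,U^J$ are independent and uniform.
- **Anomalous law $Q=Q_g$.** One index is chosen uniformly, afresh in each frame. Its p-value has a nonincreasing density $g$ on $(0,1)$. The others are uniform, and all are independent given the index.

The random index expresses the absence of tracking. Monotonicity of $g$ says that a larger score is never weaker evidence of an anomaly. The likelihood ratio of a frame is $L=J^{-1}\sum_i g(U^i)$.

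Let $U_{(1)}\le\dots\le U_{(J)}$ be the ordered p-values. For $1\le r\le J$, put $L_r=E_P[L\mid U_{(1)},\dots,U_{(r)}]$ and

$$I=E_P[L\log L],\qquad I_r=E_P[L_r\log L_r].$$

These are the Kullback–Leibler informations in the whole frame and in its $r$ largest scores. Logarithms are natural, and we consider anomalies with $0<I<\infty$.

The analysis in [1] takes $k=1$ and models the reference points as a Poisson process of unit intensity. Then $Z^i=v_m(d^i)^m$ is standard exponential, where $v_m$ is the volume of the unit ball, and $Z^i=-\log U^i$. Up to the factor $v_m$, the evidence is

$$\delta_t=\max_i Z_t^i-c,\qquad c=\log(1/\alpha).\tag{1}$$

Throughout, MONAD means the CUSUM rule with evidence (1). For other nominal distributions, this amounts to running it on the standardized scores $-\log U^i$.

By Khinchine's representation [13], every admissible density is a mixture

$$g=\int g_p\,\nu(dp),\qquad g_p=p^{-1}\mathbf 1_{(0,p)},\tag{2}$$

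for a probability measure $\nu$ on $(0,1]$. In the Poisson model, $g_p$ describes an object at the center of a ball of volume $\log(1/p)$ that contains no reference points. Our anomalies therefore have the score distributions of objects lying in holes of random size.

### 3.3. Detection Rate

For a stopping time $T$, let $E_\infty[T]$ be the average false alarm period. Let $D(T)$ be Lorden's delay, that is, the expected delay under the worst change time and the worst pre-change history.

The *rate* of a family of detectors is the limit of $\log E_\infty[T]/D(T)$ as $E_\infty[T]\to\infty$. A rate $R$ thus means a delay of $(1+o(1))(\log\gamma)/R$ at false alarm period $\gamma$. This limit is always taken for fixed $J$ and $g$, before any worst case.

Define

$$H_J=\sum_{j=1}^J\frac1j,\qquad \ell(u)=-\log(1-u)-u,\qquad \Lambda_J(\omega)=\sum_{j=1}^J\ell(\omega/j).$$

Let $a(g)=E_Q[\max_iZ^i]-H_J$ be the increase in mean evidence caused by the anomaly. The following lemma collects consequences of standard theory.

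**Lemma 1.** *In the model of Section 3.2, the following hold.*

*(a) The best rate among detectors that see only the $r$ largest scores of each frame is $I_r$. It can be attained without knowing $g$. In particular, the best rate using all scores is $I$.*

*(b) If $c>H_J$, let $\omega\in(0,1)$ solve $\Lambda_J(\omega)=\omega(c-H_J)$. Then the rate of MONAD is*

$$R_c(g)=\big(\omega\,a(g)-\Lambda_J(\omega)\big)^+.$$

*If $c\le H_J$, its rate is zero.*

*Proof.* See Appendix A.

The calculation in [1] assigns the law of a single exponential variable to the maximum. Lemma 1 uses the law of the maximum of $J$ such variables, so we do not rely on the false alarm theorem of [1]. The difference matters: since $\log20<H_{11}$, the choice $\alpha=0.05$ has rate zero for $J\ge11$.

### 3.4. Baseline Selection

Suppose we want to detect every anomaly that carries at least $x$ nats per frame. Put

$$\Lambda_J^*(x)=\max_{0<\omega<1}\{\omega x-\Lambda_J(\omega)\},$$

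and let $\omega_x$ be the maximizer.

**Theorem 1.** *In the model of Section 3.2, fix $J\ge1$ and $x>0$. With baseline $c=H_J+\Lambda_J(\omega_x)/\omega_x$, MONAD has rate at least $\Lambda_J^*(x)$ for every $g$ with $I\ge x$. This cannot be improved even if the baseline may depend on $g$:*

$$\inf_{g:\,I\ge x}\ \sup_c R_c(g)=\Lambda_J^*(x).$$

*With $\zeta=\pi^2/6$, the worst case over all crowd sizes, $\underline R(x)=\inf_J\Lambda_J^*(x)$, satisfies*

$$x-\zeta\log(1+x/\zeta)\le \underline R(x)\le \frac{x^2}{2\zeta}.\tag{3}$$

*Proof.* See Appendix B.

For weak anomalies, MONAD's worst-case delay is thus of order $x^{-2}\log\gamma$, while the optimal delay is $x^{-1}\log\gamma$. This already happens for $J=1$, where a different evidence function removes the loss. We next show that in a crowd no processing of the maximum removes it.

### 3.5. Pooling

Define

$$\Psi_r(x)=\begin{cases}2rx^2,&0\le x\le \dfrac1{4r},\\[2mm] x-\dfrac1{8r},&x\ge\dfrac1{4r}.\end{cases}$$

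**Theorem 2.** *In the model of Section 3.2, for all $1\le r<J$ and every nonincreasing density $g$ with $I<\infty$,*

$$I_r\ge\Psi_r(I)\qquad\text{and}\qquad I-I_r\le\frac{J-r}{J-1}\cdot\frac1{8r}.$$

*Proof.* See Appendix C.

The proof considers the probability that the anomalous object is among the $r$ retained objects. The discarded information is bounded above by a concave function of this probability. The retained information is bounded below by a convex function of it. Eliminating the probability gives $\Psi_r$.

For the converse, define the worst-case retained information

$$\underline I_r(x)=\inf\{I_r:\ J\ge r,\ g\text{ nonincreasing},\ x\le I<\infty\}.$$

**Theorem 3.** *In the model of Section 3.2, let $r\ge1$, $x>0$ and $x_0=\min\{x,1/(4r)\}$. Then*

$$\Psi_r(x)\le\underline I_r(x)\le\Psi_r(x)+16r^{3/2}x_0^3.$$

*In particular,*

$$1\le \frac{\underline I_r(x)}{\Psi_r(x)}\le1+\min\Big\{4\sqrt x,\frac2{\sqrt r}\Big\}.\tag{4}$$

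*Proof.* See Appendix D.

So the coefficient $2r$ is optimal for every $r$, and $1/8$ is the smallest constant $C$ for which $I-I_r\le C/r$ always holds. By Lemma 1, the upper bound on $\underline I_r(x)$ is a lower bound on the worst-case delay of every detector based on the $r$ largest scores. This includes detectors that know $g$ and have unlimited memory.

The main example is $g_p$ with $p=\lambda/J$ and $J$ large. The anomalous object then hides among about $\lambda$ equally suspicious nominal objects. For large $\lambda$, their number carries about $1/(2\lambda)$ nats, whereas the largest score carries only about $1/(2\lambda^2)$.

## 4. Results

### 4.1. Comparison of Detectors

The ratio $\underline I_1(x)/\underline R(x)$ is the largest factor by which a max-pooling detector can reduce the worst-case delay of tuned MONAD. The worst case is over all $J$ and all anomalies with $I\ge x$.

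**Corollary 1.** *In the model of Section 3.2, $1\le\underline I_1(x)/\underline R(x)\le20$ for every $x>0$. Moreover,*

$$\lim_{x\to0}\frac{\underline I_1(x)}{\underline R(x)}=\frac{2\pi^2}3,\qquad \lim_{x\to\infty}\frac{\underline I_1(x)}{\underline R(x)}=1.$$

*Proof.* See Appendix E.

Table 1 summarizes the comparison. Its entries follow from the theorems, and no simulations are used.

| Detector | $x\to0$ | $x\to\infty$ |
|---|---|---|
| MONAD with the best baseline | $\pi^2/(3x^2)$ | $1/x$ |
| Best detector using the largest score | $1/(2x^2)$ | $1/x$ |
| Best detector using the $r$ largest scores, $r$ fixed | $1/(2rx^2)$ | $1/x$ |
| Best detector using all scores [6] | $1/x$ | $1/x$ |

*Table 1. Leading term of the worst-case delay per unit of $\log\gamma$, over all $J$ and all anomalies with $I\ge x$.*

### 4.2. Impact of the Number of Retained Objects

Put $K(\beta)=\beta/2$ for $0<\beta\le1/2$, and $K(\beta)=1/(8(1-\beta))$ for $1/2\le\beta<1$.

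**Corollary 2.** *In the model of Section 3.2, fix $\beta\in(0,1)$. To have $I_r\ge\beta I$ for all $J\ge r$ and all anomalies with $I\ge x$, it suffices that $r\ge K(\beta)/x$. As $x\to0$, it is necessary that $r\ge(1-o(1))K(\beta)/x$.*

*Proof.* See Appendix E.

For example, the maximum alone gives at least 90% of the optimal rate whenever $I\ge1.25$. The five largest scores do so whenever $I\ge0.25$.

### 4.3. Impact of the Assumptions

**Frame context.** Suppose each frame has an observed context $C$, such as its object count or prediction error, and the model holds conditionally on $C$. Let $D_0$ be the information in $C$ itself, and keep all scores when there are at most $r$. The chain rule gives $I=D_0+E_Q[I(C)]$ and $I_r=D_0+E_Q[I_r(C)]$. Since $\Psi_r$ is convex and 1-Lipschitz, $I_r\ge\Psi_r(I)$ still holds.

**Monotonicity.** It is not enough for anomalous scores to be stochastically larger. Take $J=2$ and

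$$g=\mathbf 1_{(0,1/2)}+(2\varepsilon)^{-1}\mathbf 1_{(1/2-\varepsilon,\,1/2)}.$$

The narrow component has probability $1/2$, and a p-value drawn from it is the smaller of the two with probability $1/2+O(\varepsilon)$. Hence $I=\frac12\log(1/\varepsilon)+O(1)$ and $I_1=\frac14\log(1/\varepsilon)+O(1)$, so the loss is unbounded.

## 5. Conclusion

We studied independent frames of independent, untracked objects with a known nominal score distribution and one anomalous score with a monotone likelihood ratio. In this model, max pooling costs at most $1/8$ nat per frame for any crowd size. For weak anomalies it can reduce the information from $I$ to about $2I^2$, and no further. Tuned MONAD matches the resulting worst-case delay up to an absolute constant. The analysis does not cover several simultaneous anomalous objects, detectors that track objects, or error in estimating the nominal distribution.

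## Appendix A. Proof of Lemma 1

We use two known results.

1. *Lorden's bound* [12]. Suppose independent observations change from one law to another with Kullback–Leibler information $K\in(0,\infty)$. Then the infimum of $D(T)$ over all $T$ with $E_\infty[T]\ge\gamma$ is $(1+o(1))(\log\gamma)/K$.
2. *The Donsker–Varadhan formula* [16]. The information of $Q$ relative to $P$ is at least $E_Qf-\log E_Pe^f$ whenever this expression is defined. On a compact metric space, it equals the supremum over continuous $f$.

**(a)** Theorem 2, whose proof does not use this lemma, gives $I_r>0$. Lorden's bound then shows that no rate exceeds $I_r$.

For attainability, take a countable dense family in $C([0,1]^r)$. Shift each member $f_j$ by a constant so that $E_Pe^{f_j}=1$. Then $\sup_jE_Qf_j=I_r$. Write $f_{j,i}$ for the value of $f_j$ at the $r$ smallest p-values of frame $i$, and stop when

$$M_t=\sum_{j\ge1}2^{-j}\sum_{s=1}^t\exp\Big(\sum_{i=s}^tf_{j,i}\Big)\ge\gamma.$$

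Under the nominal law $M_t-t$ is a martingale. Optional stopping and Fatou's lemma give $E_\infty[T]\ge\gamma$.

After a change, the rule stops no later than the random walk with increments $f_{j,i}$, started at the change, reaches $\log(2^j\gamma)$. If $E_Qf_j>0$, this takes expected time $(1+o(1))(\log\gamma)/E_Qf_j$. Taking the supremum over $j$ proves (a).

**(b)** Under $P$, $\max_iZ^i$ is distributed as a sum of independent exponential variables with means $1,1/2,\dots,1/J$ [14]. Hence

$$\log E_Pe^{\omega\delta}=\Lambda_J(\omega)-\omega(c-H_J),\qquad 0<\omega<1.$$

The Donsker–Varadhan inequality gives $\omega a(g)-\Lambda_J(\omega)\le I_1$, so $a(g)$ is finite.

Let $T_h$ be MONAD's stopping time. Its worst initial state is zero. The renewal theorem and the strong law of large numbers therefore give $D(T_h)/h\to1/(E_Q\delta)^+$, with $1/0=\infty$.

Suppose $c>H_J$. The function $\Lambda_J(\omega)/\omega$ increases from $0$ to $\infty$ on $(0,1)$, so there is a unique $\omega\in(0,1)$ with $E_Pe^{\omega\delta}=1$. The standard CUSUM bound for i.i.d. increments [18], also used in [1], gives $E_\infty[T_h]\ge e^{\omega h}$.

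For the reverse bound, put $v=E_P[\delta e^{\omega\delta}]>0$ and $t=\lfloor h/v\rfloor+1$. By Cramér's theorem [16], a block of $t$ increments has sum at least $tv>h$ with probability $e^{-\omega h+o(h)}$. Any such block forces an alarm. Considering disjoint blocks gives $\log E_\infty[T_h]\sim\omega h$. The rate is therefore

$$(\omega E_Q\delta)^+=(\omega a(g)-\Lambda_J(\omega))^+.$$

If $c\le H_J$, the central limit theorem applied to blocks of length $\lceil h^2\rceil$ gives $E_\infty[T_h]=O(h^2)$. The rate is then zero. ∎

## Appendix B. Proof of Theorem 1

**The mean shift dominates the information.** First take $g=g_p$. Let $N$ be the number of p-values below $p$, so that $L=N/(Jp)$. Under $Q$ we have $1\le N\le J$. Given which p-values lie below $p$, those values are independent and uniform on $(0,p)$. Hence

$$a(g_p)=\log\frac1p+E_QH_N-H_J,\qquad I(g_p)=\log\frac1p+E_Q\log N-\log J.$$

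The sequence $H_j-\log j$ is decreasing. It follows that

$$\log\frac1{Jp}\le I(g_p)\le a(g_p)\le\log\frac1p.\tag{5}$$

Since $I$ is convex in $g$ and $a$ is affine, (2) gives $I(g)\le a(g)$ for every admissible $g$. By Lemma 1(b), the stated baseline has rate at least $\omega_xx-\Lambda_J(\omega_x)=\Lambda_J^*(x)$ whenever $I\ge x$.

**Sharpness.** We use the following perturbation here and in Appendix D. Given an admissible $g$ and $A>0$, put

$$g^\varepsilon=(1-\varepsilon)g+\varepsilon g_p,\qquad p=e^{-A/\varepsilon}.$$

This density is nonincreasing. For fixed $J$,

$$a(g^\varepsilon)\le a(g)+A,\qquad I_r(g^\varepsilon)\le I_r(g)+A,\qquad \liminf_{\varepsilon\to0}I(g^\varepsilon)\ge I(g)+A.\tag{6}$$

The first two bounds follow from convexity and (5). For the third, the inequality $(u+v)\log(u+v)\ge u\log u+v\log v$ gives

$$I(g^\varepsilon)\ge(1-\varepsilon)I(g)+\varepsilon I(g_p)+\varepsilon\log\varepsilon+(1-\varepsilon)\log(1-\varepsilon),$$

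and $\varepsilon I(g_p)\ge A-\varepsilon\log J$ by (5).

Apply (6) with $g\equiv1$ and $A>x$. For small $\varepsilon$, we have $I(g^\varepsilon)\ge x$ and $a(g^\varepsilon)\le A$. Every baseline then has rate at most $\Lambda_J^*(A)$. The function $\Lambda_J^*$ is 1-Lipschitz, so letting $A\downarrow x$ proves the equality.

**Proof of (3).** The series $\ell(u)=\sum_{j\ge2}u^j/j$ gives

$$\frac{\omega^2}2\sum_{j=1}^Jj^{-2}\le\Lambda_J(\omega)\le\zeta\,\ell(\omega).$$

The upper bound yields $\Lambda_J^*(x)\ge x-\zeta\log(1+x/\zeta)$. The lower bound yields $\Lambda_J^*(x)\le x^2/(2\sum_{j\le J}j^{-2})$. Letting $J\to\infty$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Put $n=J-r$ and $\rho=n/(J-1)\in(0,1]$. Define

$$G_0(y)=\frac{y(1-ry)}2,\qquad G(y)=\max_{0\le u\le y}G_0(u),\qquad \Phi(\xi)=G\Big(\frac{\xi}{1-\xi/3}\Big)\quad(0\le\xi\le1).$$

Thus $G=G_0$ on $[0,1/(2r)]$, and $G=1/(8r)$ beyond that point.

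The function $\Phi$ is continuously differentiable, nondecreasing and concave, with $\Phi(0)=0$. To check concavity, write $y=\xi/(1-\xi/3)$ and note that $0\le y''\le\frac23(y')^2$. Where $y<1/(2r)$,

$$\Phi''=-r(y')^2+(\tfrac12-ry)y''\le(\tfrac13-r)(y')^2<0,$$

and $\Phi$ is constant afterwards.

Let $\eta(y)=y\log y-y+1$. Taylor's formula gives

$$\eta(1+z)=\frac{z^2}2-z^3\int_0^1\frac{t(1-t)}{1+tz}\,dt,\qquad z\ge-1.\tag{7}$$

The proof rests on the following inequality, which is proved in C.4.

**Lemma 2.** *Let $1\le r<J$ and $q\in[0,1]$. Put $X=r+\mathrm{Bin}(n,q)$ and $\mu=r+nq$. Then*

$$\kappa_r(q):=E\Big[\frac X\mu\log\frac X\mu\Big]\le\rho\,\Phi\Big(\frac{1-q}{\mu}\Big).$$

### C.1. The discarded information

We have $I-I_r=E_P[L\log(L/L_r)]$. Both $L$ and $L_r$ are linear in $g$, so the log-sum inequality and (2) give

$$I(g)-I_r(g)\le\int\big(I(g_p)-I_r(g_p)\big)\,\nu(dp).\tag{8}$$

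Fix $p$, let $N$ be as in Appendix B, and set

$$q=\frac{(p-U_{(r)})^+}{1-U_{(r)}},\qquad \mu=r+nq.$$

Under $P$, given the $r$ smallest p-values, the other $n$ are distributed as independent uniform variables on $(U_{(r)},1)$. There are two cases.

- If $U_{(r)}<p$, then conditionally $N\sim r+\mathrm{Bin}(n,q)$. Hence $L_r=\mu/(Jp)$ and $L/L_r=N/\mu$.
- If $U_{(r)}\ge p$, then $L=L_r$, $q=0$ and $\kappa_r(q)=0$.

Therefore

$$I(g_p)-I_r(g_p)=E_{Q_{g_p}}[\kappa_r(q)].\tag{9}$$

Given the whole frame, the anomalous index is uniform among the $N$ indices with p-value below $p$. So the probability that it is among the $r$ retained objects is

$$E_P\Big[\frac{\min\{N,r\}}{Jp}\Big]=E_P\Big[L_r\frac r\mu\Big]=E_{Q_{g_p}}\Big[\frac r\mu\Big].$$

Let $\bar E$ denote expectation when $p\sim\nu$ and the frame is then drawn from $Q_{g_p}$. The probability of retaining the anomalous object under $Q_g$ is $\theta=\bar E[r/\mu]$. Since $n(1-q)=J-\mu$,

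$$\xi:=\rho\,\bar E\Big[\frac{1-q}\mu\Big]=\frac{J\theta-r}{r(J-1)}\ge0.\tag{10}$$

Combine (8), (9), Lemma 2 and Jensen's inequality. Since $\Phi$ is concave and $\Phi(0)=0$, we obtain

$$I-I_r\le\rho\,\Phi(\xi/\rho)\le\min\Big\{\Phi(\xi),\frac\rho{8r}\Big\}.\tag{11}$$

This proves the second claim of the theorem.

### C.2. The retained information

Put $Y^i=-\log(1-U^i)$ and consider the total time on test

$$V=\sum_{i=1}^J\min\{Y^i,Y_{(r)}\}.$$

It is a function of the $r$ smallest p-values. Under $P$, it is a sum of $r$ independent standard exponential variables [14, 15].

Fix $Y^1=y$ and let the other $J-1$ variables be standard exponential. Let $v(y)$ be the mean of $V$. Let $\theta(y)$ be the probability that $y$ has rank at most $r$, and $\chi(y)$ the probability that it has rank exactly $r$.

The variable $V$ is Lipschitz and nondecreasing in $y$, with slope $n+1$ when $y$ has rank $r$. Hence $v'(y)\ge(n+1)\chi(y)$. Differentiating $\theta(y)=\Pr\{\mathrm{Bin}(J-1,1-e^{-y})\le r-1\}$ gives $\theta'(y)=-n\chi(y)$. Since $Jn/(J-1)\le n+1$, the function

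$$v(y)+\frac J{J-1}\theta(y)$$

is nondecreasing.

A p-value with nonincreasing density is stochastically smaller than a uniform one. By symmetry we may take object 1 to be the anomalous one, and so

$$E_QV+\frac J{J-1}\theta\le r+\frac J{J-1}\cdot\frac rJ.$$

By (10), this says $E_QV\le r(1-\xi)$. In particular $\xi<1$, because $V>0$ almost surely.

Apply the Donsker–Varadhan inequality to $-sV$ with $s=\xi/(1-\xi)$. This gives

$$I_r\ge-sr(1-\xi)+r\log(1+s)=r\,\ell(\xi)\ge\frac r2\Big(\frac\xi{1-\xi/3}\Big)^2.\tag{12}$$

The last step compares power series coefficients, using $2/(j+2)\ge(j+1)3^{-j}$ for $j\ge0$.

### C.3. Combining the bounds

Since $G$ is nondecreasing, (11) and (12) give

$$I\le I_r+G\big(\sqrt{2I_r/r}\big).$$

The right side equals $\sqrt{I_r/(2r)}$ if $I_r\le1/(8r)$, and $I_r+1/(8r)$ otherwise. In both cases it is $\Psi_r^{-1}(I_r)$. This proves Theorem 2, given Lemma 2.

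### C.4. Proof of Lemma 2

Both sides vanish at $q=1$, so assume $q<1$. We keep $J$ fixed, derive differential equations linking consecutive values of $r$, and compare their solution with an explicit supersolution.

**Step 1: the equations.** Put

$$\sigma=\frac{Jq}{1-q},\qquad w=r+\sigma=\frac\mu{1-q},\qquad b(w)=w\,\eta(1+1/w),\qquad f_r(\sigma)=\frac Jn\,w\,\kappa_r(q).$$

Note that $w\ge1$, $\sigma\le w-1$ and $f_r(0)=0$.

Let $\varphi(y)=y\log y$ and $X_r=r+\mathrm{Bin}(J-r,q)$. Differentiating the binomial expectation gives

$$(1-q)\frac d{dq}E\varphi(X_r)=n\big(E\varphi(X_{r+1})-E\varphi(X_r)\big).$$

Let $\mathcal E_r=E\varphi(X_r)-\varphi(EX_r)$. Since $EX_{r+1}=\mu+1-q$,

$$(1-q)\frac{d\mathcal E_r}{dq}=n\big(\mathcal E_{r+1}-\mathcal E_r+(1-q)b(w)\big).$$

Substitute $\mathcal E_r=(1-q)(n/J)f_r$ and $(1-q)\,d\sigma/dq=J+\sigma$. The result is

$$(\mathcal Lf)_r:=(J+\sigma)f_r'+(n-1)(f_r-f_{r+1})=J\,b(w).\tag{13}$$

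The term containing $f_{r+1}$ is absent when $r=J-1$. Because $J+\sigma=(n-1)+(w+1)$, we can also write

$$(\mathcal Lf)_r=(n-1)(f_r'+f_r-f_{r+1})+(w+1)f_r'.\tag{14}$$

**Step 2: a supersolution.** Define

$$C(w)=\frac1{w^2(w+1)},\qquad B(w)=\frac1{2w}-\frac{(w+\frac13)\,C(w)}6,$$

$$e_r(\sigma)=\sigma B(w)+\frac{\sigma^2}3C(w),\qquad \tilde e_r(\sigma)=\frac{\sigma^2}{2w^2}.$$

Replacing $r$ by $r+1$ at fixed $\sigma$ replaces $w$ by $w+1$. By (7) and Jensen's inequality for the density $6t(1-t)$,

$$b(w)\le\frac1{2w}-\frac1{6w(w+\frac12)}\le B(w).\tag{15}$$

The second inequality is $w(w+1)\ge(w+\frac13)(w+\frac12)$, which holds for $w\ge1$.

We now bound the two terms of (14), first for $e$ and then for $\tilde e$.

*(i)* Let $\mathcal Du=u(w+1)-u(w)-u'(w)$ and $S=\dfrac{3w+2}{(w+1)(w+2)}$. Direct calculation gives

$$\mathcal D(1/w)=C,\qquad \mathcal D(wC)=CS,\qquad \mathcal DC=2CS/w.$$

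Hence $\mathcal DB\le C/2-CS/6$. Using $\sigma\le w-1$,

$$\begin{aligned}e_r'+e_r-e_{r+1}-B&=\tfrac23\sigma C-\sigma\,\mathcal DB-\tfrac13\sigma^2\,\mathcal DC\\&\ge\frac{\sigma C}6\Big(1+S-\frac{4\sigma S}w\Big)\\&\ge\frac{\sigma C}6\cdot\frac{w(w-2)(w-4)+8}{w(w+1)(w+2)}\ge0.\end{aligned}$$

For the last step, $w(w-2)(w-4)$ is negative only on $(2,4)$, where it is at least $-w>-4$.

*(ii)* We have $(w+1)B=\frac12+\frac1{3w}-\frac1{18w^2}$ and $(w+1)C'\ge-3/w^3$. Therefore

$$\begin{aligned}(w+1)e_r'-(r+1)B&=\sigma\Big[\big((w+1)B\big)'+\frac2{3w^2}+\frac\sigma3(w+1)C'\Big]\\&\ge\frac\sigma{w^2}\Big(-\frac13+\frac23-1\Big)=-\frac{2\sigma}{3w^2}.\end{aligned}$$

*(iii)* We have $\tilde e_r'=r\sigma/w^3$ and

$$\tilde e_r-\tilde e_{r+1}=\frac{\sigma^2(2w+1)}{2w^2(w+1)^2}\ge\frac{\sigma^2}{w^2(w+2)}.$$

Since $r\ge1$ and $r+\sigma=w$,

$$\tilde e_r'+\tilde e_r-\tilde e_{r+1}\ge\frac\sigma{w^2}\Big(\frac rw+\frac\sigma{w+2}\Big)\ge\frac\sigma{w^2}\Big(\frac1w+\frac{w-1}{w+2}\Big)\ge\frac{2\sigma}{3w^2}.$$

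The last inequality reduces to $w^2-4w+6\ge0$.

*(iv)* Finally, $(w+1)\tilde e_r'\ge r\sigma/w^2\ge r\cdot 2\sigma/(3w^2)$.

Inserting (i)–(iv) into (14) gives

$$(\mathcal Le)_r\ge JB-\frac{2\sigma}{3w^2},\qquad (\mathcal L\tilde e)_r\ge(J-1)\frac{2\sigma}{3w^2}.$$

By (15), the functions $\bar f_r=e_r+\tilde e_r/(J-1)$ satisfy $(\mathcal L\bar f)_r\ge Jb(w)$. Also $\bar f_r(0)=0$. Subtracting (13),

$$\frac d{d\sigma}\Big[(J+\sigma)^{n-1}(\bar f_r-f_r)\Big]\ge(n-1)(J+\sigma)^{n-2}(\bar f_{r+1}-f_{r+1}).$$

The right side is zero for $r=J-1$. Downward induction on $r$ gives $f_r\le\bar f_r$ for all $1\le r<J$.

**Step 3: comparison with $\Phi$.** Put $y=1/(w-\frac13)$ and $\Delta=w-2r-\frac13$. Then $\Phi(1/w)=G(y)$ and

$$\frac{e_r}w=G_0(1/w)+\frac{\sigma\Delta}{6w^3(w+1)}.$$

If $\Delta\le0$, this is at most $G_0(1/w)\le G(y)$. If $\Delta>0$, then $1-2ry=\Delta y$, and so

$$G_0(y)-G_0(1/w)\ge\frac12\Big(y-\frac1w\Big)(1-2ry)=\frac{\Delta y^2}{6w}\ge\frac\Delta{6w^3}.$$

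Thus $e_r/w\le G(y)$ in both cases. Also $\tilde e_r/w\le\sigma/(2w^2)=G_0(1/w)\le G(y)$. Consequently

$$\kappa_r(q)=\frac n{Jw}f_r\le\frac nJ\Big(1+\frac1{J-1}\Big)\Phi(1/w)=\rho\,\Phi\Big(\frac{1-q}\mu\Big).\qquad∎$$

## Appendix D. Proof of Theorem 3

The lower bound follows from Theorem 2 and the monotonicity of $\Psi_r$. The case $J=r$ is immediate, since then $I_r=I$.

For the upper bound, put $\lambda=1/(2x_0)\ge2r$. Take $g=g_p$ with $p=\lambda/J$, and let $J\to\infty$.

**Information in the frame.** Here $I=E_P\,\eta(N/\lambda)$ with $N\sim\mathrm{Bin}(J,\lambda/J)$. The sixth derivative of $\eta$ is positive, so

$$\eta(1+z)\ge\frac{z^2}2-\frac{z^3}6+\frac{z^4}{12}-\frac{z^5}{20},\qquad z\ge-1.$$

The central moments of $N$ of orders 2 to 5 converge to the Poisson values $\lambda$, $\lambda$, $3\lambda^2+\lambda$ and $10\lambda^2+\lambda$. Hence

$$\liminf_{J\to\infty}I\ge\frac1{2\lambda}+\frac1{12\lambda^2}-\frac5{12\lambda^3}-\frac1{20\lambda^4}>x_0-\frac1{2\lambda^3}.\tag{16}$$

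**Information in the largest scores.** Under $P$, the vector $(JU_{(1)},\dots,JU_{(r)})$ converges in law to the first $r$ arrival times $t_1,\dots,t_r$ of a unit Poisson process $\Pi$. By the formulas in C.1, $L_r\le(r+\lambda)/\lambda$ and $L_r$ converges in law to $1+W$, where

$$\lambda W=\begin{cases}r-t_r,&t_r<\lambda,\\ \Pi(\lambda)-\lambda,&t_r\ge\lambda.\end{cases}$$

By memorylessness, $\lambda W$ is the conditional expectation of $r-t_r$ given the process up to time $\lambda$. The second and fourth moments of $r-t_r$ are $r$ and $3r^2+6r\le9r^2$. The Jensen and Cauchy–Schwarz inequalities therefore give

$$EW^2\le r/\lambda^2,\qquad E|W|^3\le3r^{3/2}/\lambda^3.$$

By (7), $\eta(1+z)\le z^2/2+|z|^3/2$ for $z\ge-1$. Since $L_r$ is uniformly bounded,

$$\lim_{J\to\infty}I_r=E\,\eta(1+W)\le\frac r{2\lambda^2}+\frac{3r^{3/2}}{2\lambda^3}.\tag{17}$$

**Reaching information $x$.** Apply (6) with $A=x-x_0+1/(2\lambda^3)$. By (16), for each sufficiently large $J$ we can choose $\varepsilon$ so that $I(g^\varepsilon)\ge x$. This information is finite because $g^\varepsilon$ is bounded. By (6) and (17),

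$$\underline I_r(x)\le2rx_0^2+x-x_0+\frac{3r^{3/2}+1}{2\lambda^3}\le\Psi_r(x)+16r^{3/2}x_0^3,$$

where we used $\Psi_r(x)=2rx_0^2+x-x_0$.

Since $\Psi_r(x)\ge2rx_0^2$, the relative error is at most $8\sqrt r\,x_0$. The bounds $x_0\le\sqrt{x/(4r)}$ and $x_0\le1/(4r)$ give (4). ∎

## Appendix E. Proofs of the Corollaries

**Corollary 1.** MONAD sees only the largest score, so Lemma 1 and Theorem 1 give $\underline R(x)\le\underline I_1(x)$. Taking $J=1$ and $g=g_p$ with $p=e^{-x}$ gives $\underline I_1(x)\le x$.

As $x\to\infty$, these bounds and (3) show that both quantities are asymptotic to $x$. As $x\to0$, (3) gives $\underline R(x)\sim3x^2/\pi^2$, and Theorem 3 gives $\underline I_1(x)\sim2x^2$.

For the uniform bound, (3) and the inequality $z-\log(1+z)\ge z^2/(2(1+z))$ for $z\ge0$ give $\underline R(x)\ge x^2/(2(\zeta+x))$. If $x\le1/5$, Theorem 3 bounds the ratio by $4(1+8x)(\zeta+x)<20$. If $x\ge1/5$, the bound $\underline I_1(x)\le x$ shows that the ratio is at most $2+2\zeta/x<20$. ∎

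**Corollary 2.** The ratio $\Psi_r(x)/x$ is a continuous, strictly increasing function of $rx$, and its inverse is $K$. Sufficiency follows from Theorem 2.

Conversely, the stated guarantee implies $\underline I_r(x)\ge\beta x$. By (4), $\Psi_r(x)/x\ge\beta/(1+4\sqrt x)$. Hence $rx\ge K\big(\beta/(1+4\sqrt x)\big)$, which tends to $K(\beta)$ as $x\to0$. ∎
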